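# Sharp Global Complexity of Damped Newton–Galerkin Methods under an Affine Conjugate Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Damped Newton–Galerkin iterations for convex minimization are known to converge globally under an *affine conjugate* Lipschitz condition with constant $\omega$. Here we determine the number of steps. Let $E=\omega^2(f(x^0)-\inf f)$ and $\kappa=1+\delta^2$, where $\delta$ bounds the relative energy error of the corrections. Suppose that each step achieves a fixed fraction of the decrease guaranteed for the theoretically optimal damping factor. Then $O(\kappa^{3/4}E^{5/8}+\kappa E^{1/2})$ steps reduce the scaled gap to $1$, in any Banach space.

For large $E$ and unrestricted dimension this bound is *sharp* up to an absolute factor, for every $\delta\ge0$, both for optimal damping and for exact line search. Once $\delta$ exceeds an absolute constant, no monotone damping does better against worst case corrections. For exact corrections, the same holds for all deterministic line search strategies with the above decrease property.

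**Key words.** affine conjugacy, inexact Newton methods, damping, accuracy matching, worst case complexity

**AMS subject classification.** 49M15, 65J15, 90C25, 90C60

## 1 Introduction

This paper is concerned with the global phase of Newton's method for convex minimization, when the corrections come from an inner Galerkin method such as finite elements or conjugate gradients. DEUFLHARD AND WEISER [3, Theorem 2.4] proved that the damped iteration converges under an affine conjugate Lipschitz condition. They assume a reflexive space, a closed and bounded level set, uniformly positive second derivatives and bounded inner errors. Their theorem gives no step count.

Several counts are available from the optimization literature. In the notation of the abstract, the theory of self-concordant functions of NESTEROV AND NEMIROVSKII [10] gives $O(E)$ exact damped steps. HANZELY ET AL. [5] arrived at the damping factor of [3] under a stronger condition, called *semi-strong self-concordance*. They proved the rate $O(\omega R^3/k^2)$, where $R$ bounds the local energy norms of the errors $x^k-x^*$; line searches are treated in [6]. The closest inexact result is due to ZOZOULENKO, FALKOWSKI, CASS AND GONON [11], who obtain $O(\kappa^2\omega R^3/k^2)$ under the same condition, after an initial phase. The resulting step bound is proportional to $\kappa$ and contains the unknown radius $R$. The finite element analysis in [2] uses monotonicity and Lipschitz constants in a fixed norm. Finally, DVURECHENSKY AND NESTEROV [4] showed that *continuation* with exact corrections needs only about $E^{1/2}$ steps. These results do not decide whether *damping* can match this, or what inexactness costs.

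In Section 2, we prove the bound $O(\kappa^{3/4}E^{5/8}+\kappa E^{1/2})$ under a scalar condition that follows from the one in [3]. No radius, compactness or uniform positivity is needed. Section 3 applies the result to computable damping strategies and to accuracy matching. In Section 4, the main part of the work, we construct smooth, strongly convex examples that attain both terms, even under the stronger condition of [5]. They also show that the usual damping strategies are polynomially slower than continuation in the worst case.

## 2 Affine Conjugate Complexity Results

Let $D$ be an open convex subset of a real Banach space $X$, let $f\in C^2(D)$, and write $F=f'$. We assume that $F'(x)$ is strictly positive for all $x\in D$. The *local energy norm* and its dual are
$$\|v\|_x=\langle F'(x)v,v\rangle^{1/2},\qquad \|l\|_x^*=\sup_{\|v\|_x\le1}\langle l,v\rangle .$$

Fix $\omega>0$. Semi-strong self-concordance [5] means that
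$$\|(F'(y)-F'(x))v\|_x^*\le\omega\|y-x\|_x\|v\|_x\qquad(x,y\in D,\ v\in X).\tag{2.1}$$
The condition of [3] is (2.1) for $v=y-x$ only. Testing it with $y-x$ gives
$$\|y-x\|_y^2\le(1+\omega\|y-x\|_x)\,\|y-x\|_x^2\qquad(x,y\in D).\tag{2.2}$$
Our upper bounds use only (2.2), whereas our examples satisfy (2.1).

Condition (2.2) limits the growth of the curvature. With $x$ and $y$ interchanged, it also limits the decay. We exploit this along the lines of the classical gap estimate for self-concordant functions [10], which, unlike (2.4) below, requires a small residual.

**Lemma 2.1** *Assume (2.2). For $x,y\in D$,*
$$f(y)\le f(x)+\langle F(x),y-x\rangle+\tfrac12\|y-x\|_x^2+\tfrac\omega6\|y-x\|_x^3 .\tag{2.3}$$
*The quantities $h=\omega\|F(x)\|_x^*$ and $E=\omega^2(f(x)-\inf f)$ satisfy*
$$E\le\Pi(h):=\frac{h^2}2+\frac{h^3}6+\frac{h^4}{48}.\tag{2.4}$$
*If a minimum point $x^*\in D$ exists, then*
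$$\omega\|x-x^*\|_{x^*}\le2\max(E^{1/2},E^{3/4}).\tag{2.5}$$

**Proof.** For $y\ne x$ put $r=\omega\|y-x\|_x$, $v=(y-x)/r$, and $a(t)=\omega^2\|v\|^2_{x+tv}$ on $[0,r]$. Then $a$ is the second derivative of $\omega^2f(x+tv)$, and $a(0)=1$. Applying (2.2) to $x$ and $x+tv$ in both orders gives
$$a(t)\le1+t,\qquad 1\le a(t)+t\,a(t)^{3/2}.$$
The first inequality yields (2.3).

Let $w=1+\frac32t$ and $a_0=w^{-2/3}$. The inequality of arithmetic and geometric means gives
$$a_0+ta_0^{3/2}=w^{-2/3}+\tfrac23(1-w^{-1})\le1 .$$
Hence $a\ge a_0$, so that $\int_0^ta\ge m(t):=2(w^{1/3}-1)$. The inverse function of $m$ is $\eta+\eta^2/2+\eta^3/12=\Pi'(\eta)$. By Young's inequality,
$$\omega^2\big(f(y)-f(x)-\langle F(x),y-x\rangle\big)\ge\int_0^rm(t)\,dt\ge\eta r-\Pi(\eta)\qquad(\eta\ge0).$$
The choice $\eta=h$ proves (2.4). For (2.5), apply the inequality to the pair $x^*,x$ with $\eta=\min(E^{1/2},E^{1/4})$, and note that $\Pi(\eta)\le E$. ∎

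We now turn to the *damped Newton–Galerkin iteration*
$$x^{k+1}=x^k+\lambda_k\,\delta x^k\in D,\qquad \epsilon_k^\delta:=\|\delta x^k\|_{x^k}^2=-\langle F(x^k),\delta x^k\rangle>0,\tag{2.6}$$
which stops if $F(x^k)=0$. The second equation is the Galerkin condition. Define
$$h_k=\omega\|F(x^k)\|^*_{x^k},\qquad h_k^\delta=\omega(\epsilon_k^\delta)^{1/2},\qquad \kappa_k=1+\delta_k^2=(h_k/h_k^\delta)^2,$$
and $E_k=\omega^2(f(x^k)-\inf f)$. We assume $h_k<\infty$, so that $E_k<\infty$ by (2.4). If the exact Newton correction $\Delta x^k$ exists, Galerkin orthogonality shows that
$$\delta_k=\|\Delta x^k-\delta x^k\|_{x^k}\big/\|\delta x^k\|_{x^k},$$
which is the relative error used in [3].

From (2.3) we recover the local estimate of [3]. For $\lambda\ge0$ with $x^k+\lambda\delta x^k\in D$,
$$f(x^k+\lambda\delta x^k)\le f(x^k)-t_k(\lambda)\epsilon_k^\delta,\qquad t_k(\lambda)=\lambda-\frac{\lambda^2}2-\frac{\lambda^3}6h_k^\delta .\tag{2.7}$$
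The function $t_k$ is maximal at the *optimal damping factor*
$$\overline\lambda_k=\frac2{1+\sqrt{1+2h_k^\delta}},$$
the positive root of $\lambda+\lambda^2h_k^\delta/2=1$. In particular, $t_k(\lambda)\ge\lambda/2$ on $[0,\overline\lambda_k]$. We measure an arbitrary step by its *efficiency*
$$\theta_k:=\frac{f(x^k)-f(x^{k+1})}{\frac12\overline\lambda_k\epsilon_k^\delta}.$$

**Theorem 2.2** *Assume (2.2) and consider the iteration (2.6).*

*(a) Let $\theta_k\ge\theta>0$ and $\kappa_k\le\kappa$ for all $k$, and let $0<\mathrm{tol}<E_0$. Then $E_n\le\mathrm{tol}$ as soon as*
$$\theta n\ \ge\ \kappa^{3/4}E_0^{5/8}+3\kappa E_0^{1/2}+3\kappa\ln\frac{E_0}{\mathrm{tol}} .\tag{2.8}$$

*(b) If merely $\theta_k\ge0$ and $\sum_k\theta_k/\kappa_k=\infty$, then $E_k\to0$.*

*If a minimum point exists, (2.5) transfers both statements to the iterates.*

**Proof.** Since $1/\overline\lambda_k\le1+(h_k^\delta/2)^{1/2}$, we have
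$$\theta_k\le(E_k-E_{k+1})\big(2\kappa_kh_k^{-2}+\sqrt2\,\kappa_k^{3/4}h_k^{-3/2}\big).\tag{2.9}$$
From (2.4) and $h^3/6\le h^2/2+h^4/72$ we get $E_k\le h_k^2+h_k^4/25$. Solving this quadratic inequality gives
$$h_k^{-2}\le E_k^{-1}+\tfrac15E_k^{-1/2}.$$
Consequently,
$$h_k^{-3/2}\le E_k^{-3/4}+\tfrac3{10}E_k^{-3/8}\le\tfrac12E_k^{-1}+\tfrac12E_k^{-1/2}+\tfrac3{10}E_k^{-3/8}.$$
The last factor in (2.9) is therefore at most $W_{\kappa_k}'(E_k)$, where
$$W_\kappa(E)=\kappa^{3/4}E^{5/8}+3\kappa E^{1/2}+3\kappa\ln E .$$

The function $W_\kappa$ is concave. In case (a) we obtain $\theta\le W_\kappa(E_k)-W_\kappa(E_{k+1})$ as long as $E_{k+1}>0$. Summation shows that $E_n>\mathrm{tol}$ contradicts (2.8). In case (b) we use $W'_{\kappa_k}\le\kappa_kW_1'$ to get $\theta_k/\kappa_k\le W_1(E_k)-W_1(E_{k+1})$. Hence $W_1(E_k)\to-\infty$. ∎

**Remark 1.** Let $f(x)=|x|^2/2$ on $\mathbb R^2$. Any values $\kappa_k>1$ can be realized by one-dimensional Galerkin spaces, and then $E_{k+1}\ge(1-1/\kappa_k)E_k$ for every $\lambda_k$. For constant $\kappa_k=\kappa$, at least $(\kappa-1)\ln(E_0/\mathrm{tol})$ steps are needed, so the last term of (2.8) has the right order for $\kappa\ge2$. If $\sum1/\kappa_k<\infty$, convergence to the solution fails.

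## 3 Consequences for Adaptive Algorithms

### 3.1 Damping strategies

Theorem 2.2 depends on the damping only through $\theta_k$. Let $\lambda^k_{\max}\le2$ denote the positive zero of $t_k$.

**Lemma 3.1** *Assume (2.2). Let $\mathcal L_0=\{x\in D: f(x)\le f(x^0)\}$ be closed in $X$, and let $x^k\in\mathcal L_0$. Then $x^k+\lambda\delta x^k\in\mathcal L_0$ for $0\le\lambda\le\lambda_{\max}^k$. Moreover:*

1. *Optimal damping and exact line search give $\theta_k\ge1$.*
2. *Any $\lambda_k\in[\varepsilon,\lambda^k_{\max}-\varepsilon]$ with $\varepsilon>0$ gives $\theta_k\ge\varepsilon/2$.*
3. *Any $\lambda_k\ge\overline\lambda_k$ that decreases $f$ by at least $\frac16\lambda_k(\lambda_k+2)\epsilon_k^\delta$ gives $\theta_k\ge2/3$.*
4. *The first of the values $\lambda=1,\frac12,\frac14,\dots$ that stays in $D$ and decreases $f$ by at least $\frac12\lambda\epsilon_k^\delta$ gives $\theta_k\ge1/2$.*

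**Proof.** The set of $\lambda\in[0,\lambda^k_{\max}]$ with $x^k+\lambda\delta x^k\in D$ is relatively open and contains $0$. By (2.7) these points lie in $\mathcal L_0$, so the set is also closed. It is therefore the whole interval.

Statement 1 follows from $t_k(\overline\lambda_k)\ge\overline\lambda_k/2$. In statement 2, concavity gives $t_k(\lambda_k)\ge\frac\varepsilon2t_k(\overline\lambda_k)$. In statement 3, the decrease is at least $\overline\lambda_k\epsilon_k^\delta/3$. In statement 4, every $\lambda\le\overline\lambda_k$ passes the test, so $\lambda_k\ge\overline\lambda_k/2$. ∎

By statement 2, Theorem 2.2 contains [3, Theorem 2.4]. Statement 3 covers the accepted steps of the adaptive strategy in [3, Section 3.1] whenever they come from a lower estimate of $h_k^\delta$. The halving rule in statement 4 needs no knowledge of $\omega$.

### 3.2 Accuracy matching

In [3, Section 3.2], the inner accuracy is chosen from a rough model in which the gain per step scales like $(1+\delta^2)^{-3/4}$. Corollary 4.6 below shows that this is the true worst case scaling of the whole global phase as long as $1+\delta^2\le E^{1/2}$. Beyond that threshold, the step count grows like $1+\delta^2$.

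## 4 Worst Case Examples

Let $\mathcal F(\omega,E)$ be the class of problems $(f,x^0)$ such that $f\in C^\infty(\mathbb R^n)$ for some $n$, $F'$ is uniformly positive, (2.1) holds, and $E_0\le E$.

Multiplying $f$ by $a^2$, $a>0$, divides $\omega$ by $a$ and leaves $E_k,h_k,\kappa_k,\theta_k$ unchanged. It therefore suffices to construct each example for one convenient value of $\omega$. The letters $c,C$ denote positive absolute constants, and $|\cdot|$ denotes Euclidean norms, also of multilinear maps.

### 4.1 A long tube of high curvature

The bound (2.8) can be attained only if (2.4) stays sharp along the iteration. We therefore look for a long tube in which the Hessian is comparable to the identity, although the gradient hardly changes in relative terms. Its axis must bend on all scales. We superpose helices of decreasing size, a device familiar from the embedding constructions of NASH [8] and ASSOUAD [1].

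**Lemma 4.1** *There is an absolute constant $b\ge1$ with the following property. Let $J\ge1$ be an integer, $\rho=256^J$ and $G=b\rho^2$. Then there exist*

- *a function $g\in C^\infty(\mathbb R\times\mathbb R^{2J})$ with uniformly positive Hessian that satisfies (2.1) with an absolute constant,*
- *a smooth curve $\gamma:\mathbb R\to\mathbb R^{2J}$ with $|\gamma'|\le2$ and $|\gamma''|\le1/\rho$,*

*such that on $T=\{(\tau,z):|\tau|\le\rho^6,\ |z-\gamma(\tau)|\le\rho\}$ we have*
$$cI\le g''\le CI,\qquad|\nabla g+G\,(1,0)|\le G/20,\qquad\rho^8\le g-\inf g\le C\rho^8 .\tag{4.1}$$

**Proof.** *Construction.* Put $q=256$ and, for $0\le j\le J$,
$$A_j=q^{4j},\qquad r_j=q^{-5j},\qquad w_j=2^{-\min(j,J-j)}.$$
Then $w_0=w_J=1$, $\frac12\le w_j/w_{j-1}\le2$, and $\sum w_j^2\le3$. Identify $\mathbb R^{2J}$ with $\mathbb C^J$ and define, for $1\le j\le J$,
$$\gamma_j(\tau)=r_{j-1}\exp(\mathrm i\,w_j\tau/r_{j-1}),\qquad Y_j(\tau,z)=\big(z_i-\gamma_i(\tau)\big)_{1\le i\le j}.$$
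For a direction $v=(\sigma,\zeta)$, summation of geometric series gives
$$|Y_j'|\le2,\qquad|Y_j''[v,v]|\le2w_j^2\sigma^2/r_{j-1},\qquad|Y_j'''|\le2/r_{j-1}^2 .\tag{4.2}$$
The sets $T_j=\{|Y_j|\le r_j\}$ decrease with $j$. Let $T_0$ be the whole space and $T_{J+1}=\emptyset$.

Fix a smooth function $\Phi$ on $[0,\infty)$ with
$$\Phi(t)=t^2/2\ \ (t\le1),\qquad0\le\Phi'\le2,\qquad\Phi''\ge-5q^{-5},\qquad\Phi'(t)=0\ \ (t\ge q^5/2).$$
The Hessian of $Y\mapsto\Phi(|Y|)$ equals $I$ on the unit ball and is at least $-5q^{-5}I$ everywhere. The first three derivatives of this map are bounded independently of the dimension. Set
$$\psi_j=A_jr_j^2\,\Phi(|Y_j|/r_j),\qquad g_1=\frac{\tau^2}2-b\tau+\sum_{j=1}^J\Big(\frac{A_j}2|z_j|^2+\psi_j\Big).\tag{4.3}$$
By (4.2),
$$|\psi_j^{(m)}|\le CA_jr_j^{2-m}\qquad(m=0,1,2,3).\tag{4.4}$$
The derivatives of $\psi_j$ vanish where $|Y_j|\ge r_{j-1}/2$, in particular outside $T_{j-1}$.

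*Convexity.* Put $M_0=0$ and $Q_0=\sigma^2$. For $j\ge1$ put $M_j=|Y_j'v|^2$ and $Q_j=M_j+|\zeta_j|^2$. Since $|\gamma_j'|=w_j$, the triangle inequality gives $w_j^2\sigma^2\le2Q_j$, and this also holds for $j=0$. Hence, for $j\ge1$,
$$w_j^2\sigma^2\le8Q_{j-1},\qquad M_j\le M_{j-1}+2|\zeta_j|^2+2w_j^2\sigma^2\le2|\zeta_j|^2+17Q_{j-1}.$$

By the chain rule, $\psi_j''[v,v]$ has two terms. The term containing $Y_j''$ has modulus at most
$$4q^{-5}A_jw_j^2\sigma^2\le32q^{-1}A_{j-1}Q_{j-1}.$$
The other term equals $A_jM_j$ on $T_j$, and is everywhere at least
$$-5q^{-5}A_jM_j\ge-10q^{-5}A_j|\zeta_j|^2-85q^{-1}A_{j-1}Q_{j-1}.$$
As $117/q<\frac12$, the $j$-th summand in (4.3) contributes to $g_1''[v,v]$ at least
$$\begin{cases}A_jQ_j-\frac12A_{j-1}Q_{j-1}&\text{on }T_j,\\[2pt] \frac12A_j|\zeta_j|^2-\frac12A_{j-1}Q_{j-1}&\text{on }T_{j-1}\setminus T_j,\\[2pt] A_j|\zeta_j|^2&\text{outside }T_{j-1}.\end{cases}$$
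Adding these contributions to $\sigma^2=A_0Q_0$, we find on $T_j\setminus T_{j+1}$ that
$$g_1''[v,v]\ge\tfrac12A_j\Big(Q_j+\sum_{i>j}|\zeta_i|^2\Big).$$
On the other hand,
$$|v|^2\le7\sigma^2+2M_j+\sum_{i>j}|\zeta_i|^2\le16w_j^{-2}\Big(Q_j+\sum_{i>j}|\zeta_i|^2\Big).$$
Thus
$$g_1''\ge\Lambda_jI\quad\text{on }T_j\setminus T_{j+1},\qquad\Lambda_j:=A_jw_j^2/32\ge1/32 .\tag{4.5}$$

*Lipschitz condition.* Let $x\in T_j\setminus T_{j+1}$ and let $y$ be arbitrary. We claim that, for all $i$,
$$|\psi_i''(y)-\psi_i''(x)|\le CA_i|y-x|/r_j .$$
For $i\le j+1$ this follows from (4.4) with $m=3$. For $i\ge j+2$ we have $\psi_i''(x)=0$. If $\psi_i''(y)\ne0$, then $|Y_{j+1}(y)|<r_{j+1}/2$, whereas $|Y_{j+1}(x)|>r_{j+1}$. Hence $|y-x|\ge r_{j+1}/4$, and the claim follows from (4.4) with $m=2$.

Since $\Lambda_j^{3/2}\ge c\,q^{6j}8^{-j}\ge c/r_j$, summation over $i$ gives
$$|g_1''(y)-g_1''(x)|\le CA_J\Lambda_j^{3/2}|y-x| .$$
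By (4.5), $g_1$ satisfies (2.1) with constant $CA_J=C\rho^4$.

*The innermost tube.* On $T_J$ we have $cA_JI\le g_1''\le CA_JI$ and $|z_j|\le2r_{j-1}$. Because $\sum_jA_jr_{j-1}\le C$, the sum in (4.3) and its gradient are bounded on $T_J$ by an absolute constant $C_0$, which does not depend on $b$.

Choose $b=20(C_0+2)$. On $T_J\cap\{|\tau|\le1\}$ we then have $|\nabla g_1+b(1,0)|\le b/20$ and $g_1\ge-b$. At a point of $T_J$ with $\tau=2$ we have $g_1\le2-2b+C_0\le-b-1$. Together with the strong convexity in (4.5), this gives
$$1\le g_1-\inf g_1\le16|\nabla g_1|^2\le C\qquad\text{on }T_J\cap\{|\tau|\le1\}.$$

Finally, put $g(x)=\rho^8g_1(x/\rho^6)$ and $\gamma(\tau)=\rho^6(\gamma_j(\tau/\rho^6))_{j}$. This divides the constant in (2.1) by $\rho^4$. Since $A_J=\rho^4$ and $r_J=\rho^{-5}$, all assertions follow. ∎

### 4.2 Inexact corrections

To prevent long steps, we give each step a new coordinate in which the functional grows cubically. Let $\phi(t)=\frac13((1+t^2)^{3/2}-1)$. Direct calculation gives
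$$\phi'=t\sqrt{1+t^2},\qquad2\phi\le t\phi'\le3\phi,\qquad\sqrt{1+t^2}\le\phi''\le2\sqrt{1+t^2},\qquad|\phi'''|\le2 .$$

Put $\mu_*=1800$ and define $\eta<1$ by $\mu_*\eta^{3/2}\sqrt b=1$. For a parameter $0<p\le\eta G$, define $U$, $\ell$ and $N$ by
$$\phi'(U)=p,\qquad\ell=Up/G,\qquad N=\lfloor\rho^6/(2\mu_*\ell)\rfloor .$$
Then $U\le\min(p,\sqrt p)$, and therefore
$$\ell\le U,\qquad\mu_*\ell\le\rho,\qquad N\ge c\rho^8\big(p^{-3/2}+p^{-2}\big).\tag{4.6}$$

For $x=(\tau,z,u)$ with $u=(u_0,\dots,u_{N-1})$, set
$$\hat f(x)=g(\tau,z)+V(u),\qquad V(u)=\sum_i\phi(u_i),\qquad\hat F=\hat f',\qquad x^0=(0,\gamma(0),0).$$
Since $V''\ge I$ and $V''$ is $2$-Lipschitz, $\hat f$ satisfies (2.1) with an absolute constant $\omega_0\ge1$. *From now on, all local norms are those of $\hat f$.* We also note that
$$2V\le u\cdot\nabla V\le3V,\qquad u\cdot V''u\le6V,\qquad\nabla V\cdot(V'')^{-1}\nabla V\le3V .\tag{4.7}$$

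The iterates will be confined to the sets
$$S_k=\{x:\ |\tau|\le2\mu_*\ell k,\ \ |z-\gamma(\tau)|\le\rho,\ \ V(u)\le100p^2,\ \ u_i=0\text{ for }i\ge k\},$$
where $0\le k\le N$. We have $x^0\in S_0$, and $(\tau,z)\in T$ on every $S_k$.

For $x\in S_k$ with $k<N$, define
$$d=\Big(\pm1,\ \pm\gamma'(\tau)-\frac{z-\gamma(\tau)}\rho\Big),\qquad s=\Big(\ell d,\ Ue_k-\frac Upu\Big),\qquad P=-\langle\hat F(x),s\rangle .\tag{4.8}$$
Here $e_k$ is the unit vector of the coordinate $u_k$. The upper sign is taken if $V(u)\le2p^2$, and the lower sign otherwise. Note that $|d|\le4$.

A direction $\tilde s=(\ell\tilde d,v)$ is called *admissible* if
$$|\tilde d-d|\le\tfrac1{10},\qquad v_k=U,\qquad v_i=0\ \ (i>k),\qquad0<-\langle\hat F(x),\tilde s\rangle\le2P .$$

**Lemma 4.2** *Let $x\in S_k$ with $k<N$. Then*
$$\tfrac12Up\le P\le300Up,\qquad U\le\|s\|_x\le CU,\qquad\|\hat F(x)\|_x^*\le CG .\tag{4.9}$$
*If $\tilde s$ is admissible and $\hat f(x+\mu\tilde s)\le\hat f(x)$, then $0\le\mu\le\mu_*$ and $x+\mu\tilde s\in S_{k+1}$.*

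**Proof.** For $|\tilde d-d|\le\frac1{10}$, the gradient estimate in (4.1) gives
$$\tfrac12Up\le\mp\ell\,\nabla g\cdot\tilde d\le2Up .\tag{4.10}$$
With (4.7), it follows that $P/(Up)$ lies in $[\frac12,8]$ for the upper sign and in $[2,300]$ for the lower sign. The norm estimates in (4.9) follow from (4.1), (4.7), $\ell\le U$ and $p\le G$.

Now let $x^+=x+\mu\tilde s$. The function $\hat f-\phi(u_k)$ is convex, and $u_k=0$ at $x$. Therefore
$$0\ge\hat f(x^+)-\hat f(x)\ge\mu\langle\hat F(x),\tilde s\rangle+\phi(\mu U).$$
This gives $\mu\ge0$ and $\phi(\mu U)\le2\mu P$. For $\mu\ge1$ we have $\phi(\mu U)\ge\mu^2Up/3$. Hence $\mu\le48$ for the upper sign, and $\mu\le\mu_*$ in both cases.

Descent and the convexity of $g$ give
$$V(u^+)-V(u)\le-\mu\ell\,\nabla g\cdot\tilde d .$$
By (4.10), the right side is nonpositive for the lower sign. For the upper sign it is at most $96Up\le96p^2$. In both cases $V(u^+)\le100p^2$.

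Finally, let $t=\mu\ell\le\rho$. Then $|\tau^+-\tau|\le1.1\,t$, and Taylor expansion of $\gamma$ gives
$$|z^+-\gamma(\tau^+)|\le\Big(1-\frac t\rho\Big)|z-\gamma(\tau)|+0.3\,t+\frac{(1.1\,t)^2}{2\rho}\le\rho .$$
The coordinates $u_i$ with $i>k$ remain zero. ∎

**Theorem 4.3** *There are absolute constants $\kappa_*,E_*,c>0$ with the following property. For $\omega>0$, $\kappa\ge\kappa_*$ and $E\ge E_*$, there exist a problem in $\mathcal F(\omega,E)$ and Galerkin corrections, depending only on $k$ and $x^k$, such that every choice of damping factors with $f(x^{k+1})\le f(x^k)$ gives $\kappa_k\le\kappa$ and*
$$E_k\ge cE\qquad\text{for all }k\le c\big(\kappa^{3/4}E^{5/8}+\kappa E^{1/2}\big).$$

**Proof.** Take $f=\hat f$ and $\omega=\omega_0$. Choose $J$ maximal such that the upper bound in (4.1) guarantees $E_0\le E$. Then $\rho^8\ge cE$.

At $x^k\in S_k$, $k<N$, use the Galerkin correction in the span of $s$, namely $\delta x^k=Ps/\|s\|^2_{x^k}$. By (4.9),
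$$\kappa_k=\big(\|\hat F(x^k)\|^*_{x^k}\,\|s\|_{x^k}/P\big)^2\le C_1G^2/p^2$$
with an absolute constant $C_1$. Put $\kappa_*=C_1/\eta^2$ and $p=G\sqrt{C_1/\kappa}\le\eta G$. For $k\ge N$, use exact corrections.

The direction $s$ is admissible, so Lemma 4.2 gives $x^k\in S_k$ for all $k\le N$. For these $k$ we have $E_k\ge\omega_0^2\rho^8$ by (4.1). By (4.6), $N\ge c(\kappa^{3/4}\rho^5+\kappa\rho^4)$. ∎

### 4.3 Exact corrections

Exact corrections cannot be chosen freely. We shall steer them by changing the Hessian near each iterate. Prescribing derivatives at the iterates is a known way to build counterexamples for Newton's method, see JARRE AND TOINT [7]. Here the modification must also preserve (2.1) and remain invisible to all earlier line searches.

**Lemma 4.4** *For every $K>0$ there is a constant $\omega_1$, depending only on $K$, with the following property. To each point $\hat x$ and functional $l$ with $\|l\|^*_{\hat x}\le K$ one can assign a smooth function $\beta$ such that*

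- *$0\le\beta\le1$, and $\beta$ is supported in $\{\|x-\hat x\|_{\hat x}\le1\}$;*
- *$\beta$ and $\beta'$ vanish on $\{\langle l,x-\hat x\rangle=0\}$, and $\beta''(\hat x)=l\otimes l$.*

*Moreover, if $B$ is a finite sum of such functions with disjoint supports, then $\hat f+B$ has uniformly positive Hessian and satisfies (2.1) with constant $\omega_1$.*

**Proof.** In this proof, constants may depend on $K$. By (2.1),
$$\tfrac12\|v\|_x^2\le\|v\|_y^2\le\tfrac32\|v\|_x^2\qquad\text{if }\omega_0\|y-x\|_x\le\tfrac12 .\tag{4.11}$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $0<\varepsilon\le1$, choose a smooth function $\Psi$ with
$$\Psi(t)=t^2/2\text{ near }0,\qquad0\le\Psi\le\varepsilon,\qquad|\Psi'|\le\varepsilon,\qquad\Psi''\ge-\varepsilon .$$
For example, let $\Psi'$ be odd, rise to at most $\varepsilon/4$, and return slowly to zero before $t=1$. Put
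$$\beta(x)=\Psi(\langle l,x-\hat x\rangle)\;\chi\big(4\omega_0^2\|x-\hat x\|_{\hat x}^2\big).$$
This function has the listed properties. The product rule gives $\beta''[v,v]\ge-C\varepsilon\|v\|_{\hat x}^2$, and we fix $\varepsilon$ with $C\varepsilon\le\frac14$. By (4.11), at every point $x$ we then have $B''(x)\ge-\frac12\hat f''(x)$, and the forms $B''(x)$, $B'''(x)$ are bounded by $C$ with respect to $\|\cdot\|_x$.

We claim that $B''(y)-B''(x)$ is bounded by $C\|y-x\|_x$ with respect to $\|\cdot\|_x$. If $\omega_0\|y-x\|_x\le\frac12$, integrate $B'''$ along the segment and use (4.11). Otherwise, bound the two terms separately, using $\|v\|_y^2\le(1+\omega_0\|y-x\|_x)\|v\|_x^2$.

The local norms of $\hat f+B$ are at least $2^{-1/2}$ times those of $\hat f$, so (2.1) follows. ∎

By a *line search strategy* we mean any deterministic rule that computes $\lambda_k$ from

- the numbers $\omega$ and $E$,
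- the points $x^i$ and the Hessians $F'(x^i)$, $i\le k$,
- the complete restrictions of $f$ and $F$ to the lines $L_i=x^i+\mathbb R\Delta x^i$, $i\le k$.

It is called *$\theta$-efficient* if $\theta_k\ge\theta$ in every step on every problem in $\mathcal F(\omega,E)$. The next proof uses the resisting oracle principle of NEMIROVSKY AND YUDIN [9].

**Theorem 4.5** *There is an absolute constant $c>0$, and for each $\theta\in(0,1]$ a number $E_*(\theta)$, with the following property. For $\omega>0$, $E\ge E_*(\theta)$ and every $\theta$-efficient line search strategy, there is a problem in $\mathcal F(\omega,E)$ on which the exact damped Newton iteration satisfies*
$$E_k\ge cE\qquad\text{for all }k\le cE^{5/8}.$$

**Proof.** Take $p=\eta G$. We write $\asymp$ for equality up to absolute factors. Throughout, $\theta\rho$ is assumed to exceed a sufficiently large absolute constant; this determines $E_*(\theta)$. Then $U\asymp\rho$. By (4.9), the quantities (4.8) satisfy, on every $S_k$ with $k<N$,
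$$\|s\|_x\asymp\rho,\qquad P\asymp\rho^3,\qquad\nu:=4\|s\|_x^2/P\asymp\rho^{-1},\qquad\nu\|\hat F(x)\|_x^*\le(K-3)\|s\|_x\tag{4.12}$$
for an absolute constant $K$. Take $\omega=\omega_1$ from Lemma 4.4 for this $K$, and choose $J$ as in the proof of Theorem 4.3.

We construct points $x^k\in S_k$, admissible directions $\tilde s_k$, and functions $\beta_k$ centered at $x^k$ with disjoint supports. The induction hypothesis after stage $k$ is that the strategy, applied to
$$f_k=\hat f+\beta_0+\dots+\beta_k,$$
produces $x^0,\dots,x^{k+1}$, with $L_i=x^i+\mathbb R\tilde s_i$ and
$$x^{i+1}=x^i+\mu_i\tilde s_i,\qquad c\theta\le\mu_i\le\mu_*,\qquad\|\tilde s_i\|_{x^i}\le C\rho\qquad(i\le k).\tag{4.13}$$
Consider stage $k<N$. The quantities $s$, $P$, $\nu$, $\hat F$, $H=\hat f''$ and all unmarked local norms are evaluated at $x^k$.

*The direction.* For $k=0$ put $\tilde s_0=s$. For $k\ge1$ write $s_-=\tilde s_{k-1}$. The coordinate $u_{k-1}$ of $x^k$ equals $\mu_{k-1}U$, so
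$$\|s_-\|^2\ge\phi''(\mu_{k-1}U)\,U^2\ge c\theta\rho^3 .$$
Integrating along the previous step and using (2.1) and (4.13), we also get
$$|\langle\hat F,s_-\rangle|\le|\langle\hat F(x^{k-1}),s_-\rangle|+\int_0^{\mu_{k-1}}\|s_-\|^2_{x^{k-1}+ts_-}\,dt\le C\rho^3 .$$
Define
$$\tilde s_k=s+\alpha s_-,\qquad\alpha=-\frac{\langle\nu\hat F+Hs,\,s_-\rangle}{\|s_-\|^2}.$$
The two preceding estimates give
$$\|\alpha s_-\|\le\|s\|+C\rho(\theta\rho)^{-1/2}\le2\|s\|,\qquad|\alpha|\le C(\theta\rho)^{-1/2}.$$
Hence the $(\tau,z)$ part of $\alpha s_-$ has length at most $5\ell|\alpha|\le\ell/10$, and $|\alpha\langle\hat F,s_-\rangle|\le P/2$. The vector $s_-$ has no components $u_i$ with $i\ge k$. Thus $\tilde s_k$ is admissible, and
$$\|\tilde s_k\|\le3\|s\|,\qquad\tilde P:=-\langle\hat F,\tilde s_k\rangle\in[P/2,\,3P/2].\tag{4.14}$$

*The Hessian.* We use the symmetric rank one formula of quasi-Newton methods. Put $r=-\nu\hat F-H\tilde s_k$. For $k\ge1$, the choice of $\alpha$ means that $\langle r,s_-\rangle=0$. By (4.12) and (4.14), for every $k$,
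$$\langle r,\tilde s_k\rangle=\langle r,s\rangle=4\|s\|^2-\langle H\tilde s_k,s\rangle\ge\|s\|^2,\qquad\|r\|^*\le K\|s\| .$$
The functional $l=r/\langle r,\tilde s_k\rangle^{1/2}$ therefore satisfies $\|l\|^*\le K$ and
$$(H+l\otimes l)\,\tilde s_k=-\nu\hat F .\tag{4.15}$$
Let $\beta_k$ be the function that Lemma 4.4 assigns to $x^k$ and $l$.

*Consistency with earlier steps.* Let $k\ge1$. The coordinate $u_{k-1}$ vanishes at $x^0,\dots,x^{k-1}$ and on $L_0,\dots,L_{k-2}$. At $x^k$ it is at least $c\theta\rho>2$. Since $V''\ge I$, on the support of each $\beta_i$ it differs by at most $1$ from its value at $x^i$. So the support of $\beta_k$ avoids the earlier supports, the earlier iterates and the lines $L_0,\dots,L_{k-2}$.

The remaining line $L_{k-1}$ lies in $\{\langle l,x-x^k\rangle=0\}$, where $\beta_k$ and $\beta_k'$ vanish. In steps $0,\dots,k-1$, the strategy therefore receives the same data from $f_k$ as from $f_{k-1}$, and it again reaches $x^k$.

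For every $k\ge0$ we have $f_k\ge\hat f$, with equality at $x^0,\dots,x^k$. Together with Lemma 4.4, this shows that $(f_k,x^0)\in\mathcal F(\omega_1,E)$.

*The next step.* At $x^k$, the function $f_k$ has gradient $\hat F$ and Hessian $H+l\otimes l$. By (4.15), its exact Newton correction is $\tilde s_k/\nu$. Hence $\epsilon_k^\delta=\tilde P/\nu\asymp\rho^4$ and $\overline\lambda_k\asymp\rho^{-1}$.

The strategy selects a point $x^{k+1}=x^k+\mu_k\tilde s_k$. Its efficiency and the convexity of $\hat f$ give
$$c\theta\rho^3\le f_k(x^k)-f_k(x^{k+1})\le\hat f(x^k)-\hat f(x^{k+1})\le\mu_k\tilde P .$$
Thus $\mu_k\ge c\theta$, and Lemma 4.2 gives $\mu_k\le\mu_*$ and $x^{k+1}\in S_{k+1}$. The constants obtained for (4.13) come only from (4.12), (4.14) and $\omega_1$, so they do not change from stage to stage. This completes the induction.

Take $f=f_{N-1}$. Since $\hat f\le f\le\hat f+1$, (4.1) gives $E_k\ge\omega_1^2(\rho^8-1)$ for $k\le N$. By (4.6), $N\ge c\rho^5\ge cE^{5/8}$. ∎

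**Corollary 4.6** *Use optimal damping, exact line search, or the halving rule of Lemma 3.1. Let $\kappa\ge1$, and let $E$ exceed a suitable absolute constant. Over all problems in $\mathcal F(\omega,E)$ and all Galerkin corrections with $1+\delta_k^2\le\kappa$, the largest number of steps needed to reach $E_k\le1$ lies between two positive absolute multiples of*
$$\kappa^{3/4}E^{5/8}+\kappa E^{1/2}.$$

**Proof.** The upper bound follows from Theorem 2.2, Lemma 3.1 and $\ln E\le E^{1/2}$. The lower bound follows from Theorem 4.3 for $\kappa\ge\kappa_*$, and from Theorem 4.5 with $\theta=\frac12$ for $\kappa<\kappa_*$. ∎

**Remark 2.** The functionals in $\mathcal F(\omega,E)$ are self-concordant with constant $\omega/2$. Let $E\ge2$, and let $R_0$ be the diameter of $\mathcal L_0$ in the energy norm of $f$ at $x^0$. By [4, Theorem 6], continuation along the Newton path reaches $h_k\le1$ within $O\big((E\ln(2+\omega R_0E))^{1/2}\big)$ exact Newton steps. By (2.5) and (2.1), $\omega R_0\le CE^{9/8}$, and by (2.4), $h_k\le1$ implies $E_k\le1$. Continuation thus needs $O(\sqrt{E\ln E})$ steps on this class. By Theorem 4.5, no line search strategy of fixed efficiency $\theta$ can match it.

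**Remark 3.** For $\kappa<\kappa_*$, the lower bound does not cover randomized strategies or strategies that deliberately take inefficient steps. The dimension of the examples grows with $E$ and $\kappa$, and they are not derived from a differential equation. Better bounds may hold in fixed dimension or for particular elliptic energies.

## Conclusion

Under the affine conjugate Lipschitz condition, the global phase of the optimally damped Newton–Galerkin method has dimension-free worst case length of order
$$(1+\delta^2)^{3/4}E^{5/8}+(1+\delta^2)E^{1/2}.$$
A simple halving rule attains this bound without knowledge of $\omega$, and exact line search does not improve it.
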